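# Which Transmission Channels Can Be Measured in Linear General Equilibrium Models?

Claude

*Autonomous unpublished manuscript*

*We characterise the transmission channels that can be measured in a linear equilibrium model without choosing which equation determines which variable. A model specifies which variables enter which equations, and its coefficient matrices may have any common size and any value. A channel weights the routes from a shock to an outcome. Its measure must equal the weighted sum of path effects whenever the multiplier process converges geometrically. For weights that grow at most polynomially with route length, a continuous measure exists if and only if the weights are a finite linear combination of signed counts of link crossings. The effect then has an explicit formula that involves no ordering and no variance of any other shock. In a fully simultaneous model, no nontrivial set of routes qualifies. In such a model, moreover, any continuous rule that respects changes of coordinates and exact aggregation, and gives shares between zero and one in reinforcing recursive economies, reports the same share in every economy.*

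## 1 Introduction

An impulse response says how much a shock moves an outcome, and a channel decomposition tries to say how. In a recursive model the answer is due to Wright (1934): multiply the coefficients along each path, and add over the paths of interest. In general equilibrium, paths can loop indefinitely, and the model does not say which equation determines which variable. We establish how much of path analysis survives in linear models of this kind.

Existing methods supply the missing structure from outside the model. Direct-indirect decompositions (Kaplan, Moll and Violante, 2018) and counterfactuals that hold a variable fixed (Sims and Zha, 2006) assign variables to equations. Dogra (2024) argues that equilibrium models do not support such causal interpretations. The transmission channel analysis (TCA) of Wegner, Lieb, Smeekes and Wilms (2024) instead orders the variables and connects them by regressions. It needs only one identified shock, but its effects depend on the ordering and on the variances of all other shocks. Wegner et al. leave the removal of this variance dependence as an open problem. Behind it lies the question of which channels are properties of the equilibrium at all.

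Our first contribution answers this question for channels whose weights grow at most polynomially with route length. We require a measure to be correct whenever some assignment of variables to equations gives a geometrically convergent multiplier process. We also require it to be continuous in the coefficient matrices, whatever their size. Theorem 1 shows that such a measure exists exactly for finite combinations of signed crossing counts, and gives its formula. A *set* of routes qualifies only if it makes no distinctions inside a simultaneous block.

Our second contribution is an impossibility theorem that does not presuppose a definition by paths. Consider any continuous rule that respects changes of coordinates and exact aggregation. Suppose it attributes between none and all of the total effect to its channel in recursive economies where all influences are positive. Theorem 2 lists all such rules. In a fully simultaneous model, they report a share that is independent of the coefficients.

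Our third contribution concerns researchers who do fix an assignment. We consider fully simultaneous models and sets of routes recognised by a finite automaton, which include all Boolean statements about the variables on a route. Theorem 3 shows that continuity and invariance then leave exactly the channels determined by a route's first and last few steps. This gives direct-indirect decompositions an axiomatic basis.

Our fourth contribution is practical. The simplest crossing counts define a conserved flow, which decomposes the total effect exactly (Theorem 4). In a structural vector autoregression (SVAR), the flows through the shock's own equation need only that shock to be identified. Every other flow has finite sharp bounds (Theorem 5).

Several ingredients are known. Simultaneous blocks go back to Simon (1953) and Dulmage and Mendelsohn (1958), and convergent adjustment as an interpretation of simultaneity to Fisher (1970). Mason (1956), Bollen (1987) and Giscard, Thwaite and Jaksch (2012) sum over looping paths for a fixed assignment. Our flow formula is the usual adjoint sensitivity (Director and Rohrer, 1969), and our counts are the coefficients in the expansion of Magnus (1935); see also Fox (1953). The new result is the converse, that no other channel of polynomial growth can be measured.

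The proof extends the idea behind the theorems of Gelfand (1941) and Hille (1944) from one loop to arbitrary networks of noncommuting loops. Lemma A.3 adapts standard arguments from free analysis (Helton, Klep and McCullough, 2011; Kaliuzhnyi-Verbovetskyi and Vinnikov, 2014). The closest mathematical result is the description by Klep and Volčič (2017) of noncommutative rational functions with a given domain. Theorems 1 and 2 derive rationality rather than assume it.

Section 2 gives an example, Section 3 the framework and Section 4 the results. Section 5 applies them and Section 6 concludes. Proofs are in Appendix A.

## 2 Channels in a Simple Macroeconomic Model

With serially independent shocks, the three-equation New Keynesian model for the interest rate $R$, output $y$ and inflation $\pi$ is

$$R-\phi\pi=\varepsilon^{MP},\qquad y+\sigma R=\varepsilon^{IS},\qquad \pi-\kappa y=\varepsilon^{PC}.$$

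Let $g=\sigma\kappa\phi>0$. The total effect of the monetary shock on output is $-\sigma/(1+g)$. We ask what share of it passes through inflation.

**TCA** with the ordering $(R,\pi,y)$ multiplies the response of inflation by its coefficient in the regression of $y$ on $(R,\pi)$. With shock variances $\lambda$, the share is

$$\frac{\kappa^2\lambda_{IS}}{\lambda_{PC}+\kappa^2\lambda_{IS}}.$$

It ranges over all of $(0,1)$ as the variances of the two other shocks change. Shrinking both by the same factor leaves it unchanged.

**Path sums** in the structural system avoid these variances, but need an assignment. Suppose the policy rule sets $R$, demand sets $y$ and the Phillips curve sets $\pi$. The routes are $\varepsilon^{MP}\to R\to y\,(\to\pi\to R\to y)^k$, with effects $-\sigma(-g)^k$. The sum converges for $g<1$, and the share through inflation is $-g$.

Suppose instead that the policy rule sets $\pi$, the Phillips curve sets $y$ and demand sets $R$. The routes are $\varepsilon^{MP}\to\pi\to y\,(\to R\to\pi\to y)^k$, with effects $-(\sigma/g)(-1/g)^k$. This sum converges for $g>1$, and the share through inflation is one. The share therefore jumps from $-1$ to $1$ at $g=1$, although the equilibrium varies smoothly there.

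**Crossing counts** remove the jump. Weight each route by the number of its steps from the policy rule to $R$, minus the number from $R$ to the policy rule. The weights are $k+1$ under the first assignment and $-k$ under the second. Both weighted sums equal $-\sigma/(1+g)^2$. In net terms, a share $1/(1+g)$ of the effect leaves the policy rule through the interest rate and a share $g/(1+g)$ through inflation. We will show that every continuous measure of a channel with polynomial growth comes from such counts.

## 3 The General Framework

### 3.1 Models and Total Effects

A *model* consists of a set $E$ of $n$ equations, a set $V$ of $n$ variables, and a set of *links* $\mathcal L\subseteq E\times V$. An *economy* of dimension $d\ge1$ assigns a real $d\times d$ matrix $A_{ev}$ to each link, with $A_{ev}=0$ off $\mathcal L$. Its equilibrium conditions are

$$\sum_{v\in V}A_{ev}x_v=\varepsilon_e,\qquad e\in E.$$

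The economy is *determinate* if $A$ is nonsingular, and we then write $\Phi=A^{-1}$. We fix a shock $i\in E$ and an outcome $j\in V$. The total effect is the $d\times d$ matrix $\Phi_{ji}$.

The coordinates of $x_v$ may be sectors or dates. With dates, the $A_{ev}$ are truncated sequence-space Jacobians (Auclert et al., 2021), so expectations, news shocks and latent variables are allowed. Shocks have unit variance, so changing the volatility of a shock amounts to rescaling its equation.

### 3.2 Readings, Routes and Channels

The links form a bipartite graph, which we assume has a perfect matching.

**Definition 1.** A *reading* $\mu\subseteq\mathcal L$ is a perfect matching; it says which equation determines which variable. A *$\mu$-walk* takes steps $e\to v$ along matched links and steps $v\to e$ along unmatched links. A *$\mu$-route* is a $\mu$-walk from $i$ to $j$. The *path effect* $\omega_A(p)$ of a walk $p$ is the product of $A_{ev}^{-1}$ for each step $e\to v$ and $-A_{ev}$ for each step $v\to e$, with later steps on the left.

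Write $|p|$ for the number of steps. The reading $\mu$ is *stable* at $A$ if the matched matrices are invertible and, for some $\theta>1$,

$$\sum_{\mu\text{-walks }p}\theta^{|p|}\,\|\omega_A(p)\|<\infty .$$

The Neumann series then shows that $A$ is determinate and that $\Phi_{ji}$ is the sum of $\omega_A(p)$ over all $\mu$-routes.

Two readings differ by disjoint alternating cycles, and switching a reading along an alternating cycle gives another reading. Call a link *internal* if it belongs to some reading, and *one-way* otherwise. The connected components formed by the internal links are the *simultaneous blocks*. The model is *fully simultaneous* if it has one block.

Contracting the matched links of $\mu$ gives a directed graph $D_\mu$ on $V$, whose arcs are the unmatched links. Its simple cycles are the alternating cycles, so its strongly connected components are the blocks. Hence no walk returns to a block that it has left. The *itinerary* of a route is its sequence of one-way links. There are finitely many itineraries.

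**Definition 2.** A *channel* $c$ assigns a real weight $c_\mu(p)$ to every reading $\mu$ and $\mu$-route $p$. It has *order* $r\in\{0,1,\dots\}$ if $|c_\mu(p)|\le\text{const}\cdot|p|^r$. A *rule* $Q$ assigns a $d\times d$ matrix to every determinate economy of every dimension $d$. It is a *measure* of $c$ if

$$Q(A)=\sum_{\mu\text{-routes }p}c_\mu(p)\,\omega_A(p)\qquad\text{whenever }\mu\text{ is stable at }A.\tag{1}$$

A set of routes is a channel with weights zero and one. It is the structural counterpart of a transmission channel in TCA.

At most one reading is stable at any $A$, because two readings traverse some cycle in opposite directions with mutually inverse gains. Every channel of finite order therefore has a measure. The question is whether it has a well-behaved one.

### 3.3 Requirements on a Rule

**Assumption 1 (Continuity).** For each $d$, $Q$ is continuous on the determinate economies.

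**Assumption 2 (Invariance).** Let $A$ and $\bar A$ be determinate economies of dimensions $d$ and $\bar d$. If $\bar d\times d$ matrices $S_e$ and $S_v$ satisfy $\bar A_{ev}S_v=S_eA_{ev}$ on every link, then $Q(\bar A)S_i=S_jQ(A)$.

The premise says that the maps $S$ carry each equilibrium of $A$ into an equilibrium of $\bar A$. The conclusion says that channel effects are carried along, as total effects always are. A scalar $S_e$ changes a shock's variance, and an invertible $S_e$ changes its time profile. An invertible $S_v$ changes a variable's coordinates, for example from differences to levels. Rectangular maps describe exact aggregation and the addition of an unrelated sector.

Call an economy *reinforcing and recursive* if, for some reading, the matched matrices are identities, each unmatched $-A_{ev}$ is entrywise nonnegative, and all sufficiently long walks have zero path effect. Its scalar variables then form an acyclic graph with nonnegative coefficients.

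**Assumption 3 (Shares).** In every reinforcing and recursive economy, $0\le Q(A)\le\Phi_{ji}$ entrywise.

## 4 Main Results

### 4.1 Measurable Channels

Introduce a noncommuting symbol $X_\ell$ for each link $\ell$. For a walk $p$, let $M(p)$ be the product, with later steps on the left, of

$$1+X_\ell\ \text{ for each step }v\to e,\qquad (1+X_\ell)^{-1}=1-X_\ell+X_\ell^2-\cdots\ \text{ for each step }e\to v.$$

**Definition 3.** Let $\alpha=(\ell_1,\dots,\ell_k)$ be a sequence of links, with $\ell_a=(e_a,v_a)$. The *crossing count* $N_\alpha(p)$ is the coefficient of $X_{\ell_k}\cdots X_{\ell_1}$ in $M(p)$. The *crossing effect* is

$$F_\alpha(A)=\Phi_{je_k}(-A_{e_kv_k})\Phi_{v_ke_{k-1}}\cdots\Phi_{v_2e_1}(-A_{e_1v_1})\Phi_{v_1i}.$$

For the empty sequence, $N_\emptyset=1$ and $F_\emptyset=\Phi_{ji}$.

For a single link, $N_\ell$ is the net number of crossings from variable to equation. If all links in $\alpha$ are unmatched, $N_\alpha(p)$ is the number of ways in which $p$ crosses them in the given order.

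**Theorem 1.** *Let $c$ be a channel of order $r$.*

*(i) The channel has a continuous measure if and only if*

$$c_\mu(p)=\sum_\alpha\gamma_\alpha N_\alpha(p)\qquad\text{for all readings }\mu\text{ and }\mu\text{-routes }p,\tag{2}$$

*where the sum is finite, the real numbers $\gamma_\alpha$ do not depend on $\mu$, and each $\alpha$ contains at most $r$ internal links, counted with repetition.*

*(ii) In that case $\sum_\alpha\gamma_\alpha F_\alpha$ is the unique measure of $c$ that satisfies Assumptions 1 and 2.*

Part (i) does not assume invariance. Continuity alone forces a formula for the route sums that is free of the reading and of the other shocks' variances. The formula remains defined in determinate economies that have no stable reading. Taking $r=0$ gives the following.

**Corollary 1.** *A set of routes has a continuous measure if and only if membership depends only on the itinerary. In a fully simultaneous model, only the empty set and the set of all routes qualify.*

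The theorem uses economies of every dimension. For Boolean statements about variables, the obstruction already appears at $d=1$. Let $\mathcal L=E\times V$, and let a route's weight $b(U)$ depend only on the set $U$ of variables other than $j$ that it visits. Fix $U$ and $m\notin U\cup\{j\}$. Pass the shock through $U$, along a chain with unit coefficients, into an equation with left side $x_j+gx_m$. Add the equation $x_m=x_j$ and isolate the remaining variables. Then (1) equals

$$b(U)-\frac{g}{1+g}\,b(U\cup\{m\})\quad\text{for }0<g<1,\qquad\frac{b(U\cup\{m\})}{1+g}\quad\text{for }g>1.$$

Continuity at $g=1$ forces $b(U)=b(U\cup\{m\})$, so $b$ is constant.

### 4.2 Rules That Do Not Start from Paths

One might hope to avoid Corollary 1 by defining channels in another way, for example by averaging counterfactuals. The next theorem applies to every rule.

**Theorem 2.** *A rule satisfies Assumptions 1 to 3 if and only if*

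$$Q=\sum_{\text{itineraries }\alpha}\gamma_\alpha F_\alpha\qquad\text{with constants }\gamma_\alpha\in[0,1].$$

*In a fully simultaneous model, the only such rules are $Q(A)=\gamma\,\Phi_{ji}$, with the same $\gamma\in[0,1]$ for every economy.*

An informative decomposition of a fully simultaneous model must therefore give up an assumption or restrict the class of economies. TCA gives up invariance, as Section 2 shows. Sums over sets of routes give up continuity. Crossing effects keep both, and allow shares outside $[0,1]$ because a route can cross a link repeatedly or backwards.

### 4.3 Channels under a Fixed Reading

Now suppose the researcher commits to a reading $\mu$. Let $\mathcal D_\mu$ be the set of determinate economies whose matched matrices are invertible. A set of $\mu$-routes is *regular* if a finite automaton that reads the arcs of a route can decide membership. Every Boolean statement about the variables on a route defines a regular set.

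**Theorem 3.** *Let the model be fully simultaneous and let $P$ be a regular set of $\mu$-routes. The following are equivalent.*

*(i) Some rule on $\mathcal D_\mu$ satisfies Assumptions 1 and 2 there, and equals $\sum_{p\in P}\omega_A(p)$ whenever $\mu$ is stable.*

*(ii) There is a $K$ such that, among routes with at least $2K$ arcs, membership in $P$ depends only on the first $K$ and the last $K$ arcs.*

The decomposition of Kaplan, Moll and Violante (2018) classifies routes by their last arc into the household equation, so it satisfies (ii).

The channel "through variable $m$" satisfies (ii) only when finitely many routes avoid $m$. Otherwise a long route avoiding $m$ can be given a detour through $m$ in its middle. Committing to a reading therefore does not, in general, rescue the usual mediation question.

### 4.4 Properties of Flows

We call $F_{ev}=-\Phi_{je}A_{ev}\Phi_{vi}$ the *flow* from $v$ to $e$.

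#### 4.4.1 Total Effects

**Theorem 4.** *In every determinate economy:*

*(i) For any $U\subset E\cup V$ with $i\in U$ and $j\notin U$,*

$$\Phi_{ji}=\sum_{v\in U,\ e\notin U}F_{ev}-\sum_{e\in U,\ v\notin U}F_{ev}.$$

*(ii) If $A_{ev}$ is replaced by $(1+\tau)A_{ev}$, the derivative of $\Phi_{ji}$ at $\tau=0$ is $F_{ev}$.*

Every cut between shock and outcome thus decomposes the total effect exactly. By Theorem 1, in a fully simultaneous model the continuous invariant measures of order-one channels are precisely the linear combinations of flows. By part (ii), they are also precisely the marginal versions of counterfactuals that rescale links. At this order, tracing a shock within one equilibrium and comparing neighbouring equilibria give the same quantities.

#### 4.4.2 Identification Requirements

Consider an SVAR $A(L)y_t=\varepsilon_t$ with orthonormal shocks, where $A(L)=A_0\Gamma(L)$, $\Gamma(0)=I$, and $A_0$ is nonsingular and otherwise unrestricted. Stacking horizons gives an economy with lower-triangular Toeplitz matrices.

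Let $\Sigma=HH'$ be the covariance matrix of the reduced-form innovations. Then $A_0^{-1}=H(q_1,\dots,q_n)$ with orthonormal vectors $q_e$, and shock $e$ is identified when $q_e$ is known. Put $\Phi(z)=A(z)^{-1}$, $\tilde\Phi(z)=\Gamma(z)^{-1}H$ and $\tilde A(z)=H^{-1}\Gamma(z)$.

**Theorem 5.** *Suppose that $(\Gamma,\Sigma)$ is known, that the shocks in a set $\mathcal K\ni i$ are identified, and that there are no other restrictions.*

*(i) $F_\alpha$ is identified if every equation appearing in $\alpha$ lies in $\mathcal K$.*

*(ii) For $e\notin\mathcal K$, the identified set for $F_{ev}$ at horizon $h$ is the closed interval between the extreme eigenvalues of $W'(G_h+G_h')W/2$. Here $W$ is an orthonormal basis of $\{q_k:k\in\mathcal K\}^\perp$, and $G_h$ is the coefficient of $z^h$ in $-\tilde A_{\cdot v}(z)\tilde\Phi_{j\cdot}(z)\Phi_{vi}(z)$.*

*(iii) Let $b=Hq_i$. Any function of $(\Gamma,\Sigma,b)$ that in every SVAR is unaffected by the variances of the other shocks depends only on $\Gamma$, $b$ and row $i$ of $A_0$.*

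Taking $U=\{i\}$ in Theorem 4 gives an exact decomposition that needs one identified shock, no ordering and no other variances. Part (iii) shows that no variance-free method based on one shock can use any further contemporaneous equation.

## 5 Applications

### 5.1 Monetary Policy in an SVAR

Let $i$ be the policy equation. The decomposition across its links is

$$\Phi_{ji}(z)=\sum_v\Phi_{ji}(z)\,A_{iv}(z)\Phi_{vi}(z).$$

On impact, the shares are the relative gains of Bristol (1966). In Section 2 they are $1/(1+g)$ and $g/(1+g)$.

To study timing, treat each dated variable and equation as a separate node. The blocks are then the dates, and the one-way links are the lags. By Corollary 1, a set of routes has a continuous measure exactly when membership is determined by the lag links used.

Dufour and Wang (2026) decompose impulse responses by the variable that carries the effect past a given date. Their channels have this form, which explains why they need no ordering. The channel "through the policy rate on impact", with the policy rate distinct from the outcome, does not have this form.

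### 5.2 Consumption and Investment Channels

In the DSGE application of Wegner et al. (2024), write market clearing as $Y-s_CC-s_II=\varepsilon^G$, where $\varepsilon^G$ is exogenous spending. For the effect of a monetary shock on inflation, the flows from consumption and investment into this equation are

$$s_C\,\Phi_{\pi,G}\,\Phi_{C,MP}\qquad\text{and}\qquad s_I\,\Phi_{\pi,G}\,\Phi_{I,MP}.$$

Each is the equilibrium response of inflation to an announced spending path with the size and timing of that component's response to the monetary shock. A similar product appears in the demand equivalence approach of Wolf (2023). The two flows need not exhaust the total effect, since consumption also enters labour supply and investment also enters capital accumulation. Any cut through both links assigns the remainder to specific other links.

## 6 Conclusion

In linear equilibrium models, a channel of polynomial growth has a continuous measure exactly when it is a finite combination of signed crossing counts. Sets of routes remain meaningful between simultaneous blocks. Within a block, the dependence of TCA on other shocks cannot be removed by any informative rule that satisfies Assumptions 1 to 3. Flows remove it by allowing shares outside the unit interval.

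The results have three limits. First, the necessity statements range over coefficient matrices of all sizes and values, so they do not exclude rules designed for a narrower parametric family. Second, Theorem 3 covers only regular sets in fully simultaneous models. Third, nonlinear models are covered only through their linearisations.

## Appendix A: Proofs of Main Theorems

We treat an economy with complex matrices as a real economy of twice the dimension. Given a reading $\mu$, let $o$ be the variable matched with $i$. We identify $\mu$-routes with walks from $o$ to $j$ in $D_\mu$.

### A.1 Preliminary Results

**Lemma A.1.** *If $\alpha$ contains $r$ internal links, then $N_\alpha$ has order $r$. Moreover, $F_\alpha$ is a measure of $N_\alpha$ that satisfies Assumptions 1 and 2.*

**Proof.** Each term of $N_\alpha(p)$ assigns the letters of $\alpha$ to steps of $p$ on the same links, and contributes $\pm1$. A one-way link is crossed at most once, so $|N_\alpha(p)|\le|p|^r$.

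Let $\alpha$ have length $k$, and set all products of more than $k$ symbols to zero. Put $\hat A_\ell=A_\ell\otimes(1+X_\ell)$. The path effect of $p$ under $\hat A$ is $\omega_A(p)\otimes M(p)$. If $\mu$ is stable at $A$, these effects are absolutely summable, because the coefficients of $M(p)$ grow polynomially. The Neumann series gives

$$(\hat A^{-1})_{ji}=\sum_{\mu\text{-routes }p}\omega_A(p)\otimes M(p).$$

Also $\hat A=A+\Xi$ with $\Xi_\ell=A_\ell\otimes X_\ell$, so $\hat A^{-1}=\sum_{m=0}^k\Phi(-\Xi\Phi)^m$. Comparing coefficients gives $F_\alpha=\sum_pN_\alpha(p)\omega_A(p)$.

Continuity is clear. The premise of Assumption 2 implies $\bar\Phi_{ve}S_e=S_v\Phi_{ve}$, so the maps $S$ pass through each factor of $F_\alpha$. ∎

The next lemma is the central step. Let the readings $\mu$ and $\mu'$ differ by one alternating cycle $C$, which they traverse in opposite directions. An *outside step* is a step $v\to e$ along a link that is not in $C$.

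The outside steps $\ell_1,\dots,\ell_T$ of a $\mu$-route $p$ cut it into segments $0,\dots,T$, each running from an equation to a variable. A segment that starts off $C$ is a single matched link. A segment that starts on $C$ stays on $C$, and we call it a *visit*.

Index the possible visits with given endpoints by an integer $k$. For $k\ge0$, take the arc of $C$ in the direction of $\mu$, with $k$ extra turns. For $k\le-1$, take the opposite arc, with $-k-1$ extra turns in that direction.

If $p$ has $s$ visits, replacing them in this way defines $p_k$ for $k\in\mathbb Z^s$. The $\mu$-routes with outside steps $\ell_1,\dots,\ell_T$ are exactly the $p_k$ with $k\ge0$. The corresponding $\mu'$-routes are exactly the $p_k$ with $k\le-1$. Inequalities hold coordinatewise.

**Lemma A.2.** *Suppose a channel $c$ of finite order has a continuous measure $Q$. Then there is a polynomial $\psi$ such that $c_\mu(p_k)=\psi(k)$ for $k\ge0$ and $c_{\mu'}(p_k)=\psi(k)$ for $k\le-1$.*

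**Proof.** Let $u_0,\dots,u_T$ be the standard basis of $\mathbb C^{T+1}$, and mark one link of $C\setminus\mu$. Define an economy by

$$A_\ell=\begin{cases}I&\ell\in\mu,\\ -\operatorname{diag}(z_0,\dots,z_T)&\ell\text{ marked},\\ -I&\ell\in C\setminus\mu\text{ unmarked},\\ -\sum_{t:\,\ell_t=\ell}u_tu_{t-1}'&\text{otherwise.}\end{cases}$$

Set $z_t=\rho\zeta_t$ with $|\zeta_t|=1$ if segment $t$ is a visit, and $z_t=-\rho$ otherwise. The system is block triangular in $t$, with determinant $\pm\prod_t(1-z_t)$. It is therefore determinate at $\rho=1$ whenever every $\zeta_t\ne1$.

The reading $\mu$ is stable for $0<\rho<1$, and $\mu'$ is stable for $\rho>1$. To see this, note that walks with more than $T$ outside steps have zero effect. There are polynomially many other walks of length $m$, and each crosses the marked link at least $m/|C|-O(1)$ times. Each such crossing has norm $\rho$ under $\mu$ and $1/\rho$ under $\mu'$. All other factors have norm at most one.

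Let $f_\rho(\zeta)$ be the $u_T$-coordinate of $Q(A)u_0$. Only routes with outside steps exactly $\ell_1,\dots,\ell_T$ contribute to it. Let $\delta_t\in\{0,1\}$ indicate whether the arc with index zero for visit $t$ contains the marked link. That visit contributes $z_t^{k_t+\delta_t}$ under $\mu$. Under $\mu'$ it contributes $-z_t^{k_t+\delta_t}$, since each of its odd number of steps carries a minus sign. Using only the $s$ coordinates that belong to visits, (1) gives

$$z^{-\delta}f_\rho=\begin{cases}\sum_{k\ge0}c_\mu(p_k)z^k,&\rho<1,\\[2pt] (-1)^s\sum_{k\le-1}c_{\mu'}(p_k)z^k,&\rho>1.\end{cases}$$

If $s=0$, continuity at $\rho=1$ proves the claim, so let $s\ge1$. The coefficients grow polynomially. As $\rho\to1$, the two series therefore converge to distributions $U^+$ and $U^-$ on the torus $\mathbb T^s$, with these Fourier coefficients.

Put $\Delta=\prod_t(1-\zeta_t)$. By continuity of $Q$, both series converge locally uniformly to the same function on $\{\Delta\ne0\}$. Hence $U^+-U^-$ is supported in $\{\Delta=0\}$.

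A compactly supported distribution of order less than $m$ annihilates every test function whose derivatives of order less than $m$ vanish on its support (Hörmander, 1990, Theorem 2.3.3). Thus $\Delta^mU^+=\Delta^mU^-$ for some $m\ge1$. The left side has only frequencies $k\ge0$, and the right side only frequencies $k\le m-1$. Both therefore equal a polynomial $\sum_{0\le a\le m-1}b_a\zeta^a$.

In one variable, for $0\le a\le m-1$, the expansions of $\zeta^a/(1-\zeta)^m$ at zero and at infinity are

$$\sum_{k\ge0}\binom{k-a+m-1}{m-1}\zeta^k\qquad\text{and}\qquad-\sum_{k\le-1}\binom{k-a+m-1}{m-1}\zeta^k,$$

where the binomial coefficient is read as a polynomial in $k$. Divide by $\Delta^m$, in formal series in $\zeta$ for $U^+$ and in $\zeta^{-1}$ for $U^-$. This proves the claim with

$$\psi(k)=\sum_ab_a\prod_t\binom{k_t-a_t+m-1}{m-1}.\qquad∎$$

For matrices $B=(B_\ell)_{\ell\notin\mu}$, let $A[B]$ be the economy with $I$ on matched links and $-B_\ell$ on the others.

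**Lemma A.3.** *Let $Q$ satisfy Assumptions 1 and 2 on $\mathcal D_\mu$.*

*(i) For complex $B^0$ and $B^1$, the function $f(t)=Q(A[B^0+tB^1])$ is holomorphic wherever the economy is determinate.*

*(ii) There are unique weights $c_\mu$ for which (1) holds at the reading $\mu$, with the terms grouped by route length. These weights determine $Q$ on $\mathcal D_\mu$.*

*(iii) Under Assumption 3, $0\le c_\mu\le1$.*

**Proof.** Write $q(B)=Q(A[B])$.

(i) Assumption 2, applied to multiplication by $\sqrt{-1}$, shows that $q(B)$ is complex linear. Applied to the inclusion $\mathbb R^d\subset\mathbb C^d$, it shows that a real $B$ gives the same matrix when regarded as complex.

Let $Z$ be a square matrix whose eigenvalues lie in the domain of $f$, and put $B(Z)=B^0\otimes I+B^1\otimes Z$. This economy is determinate. If $Zy=ty$, Assumption 2 for the map $x\mapsto x\otimes y$ gives

$$q(B(Z))(x\otimes y)=f(t)x\otimes y.\tag{A.1}$$

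Take $Z=\begin{pmatrix}t&1\\0&t'\end{pmatrix}$ with $t'\ne t$. By (A.1), the off-diagonal part of $q(B(Z))$ is $(f(t')-f(t))/(t'-t)$. By continuity it converges as $t'\to t$, so $f$ is holomorphic.

(ii) Premultiplying each equation by the inverse of its matched matrix reduces the problem, by Assumption 2, to economies $A[B]$.

Define $B^{(N)}$ on the space whose basis is the set of walks in $D_\mu$ that start at $o$ and have at most $N$ arcs. The matrix $B^{(N)}_\ell$ appends $\ell$ when the result is again such a walk, and gives zero otherwise. Let $1_o$ be the empty walk. For a route $p$, let $c^{(N)}(p)$ be the $p$-coordinate of $q(B^{(N)})1_o$.

Suppose that under $B$ all walks with more than $N$ arcs have zero effect, and fix a vector $\xi$. Let $S_v$ send a basis walk $p$ to $\omega_{A[B]}(p)\xi$ if $p$ ends at $v$, and to zero otherwise. Use the same map for the equation matched with $v$. These maps satisfy the premise of Assumption 2, so

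$$q(B)\xi=\sum_pc^{(N)}(p)\,\omega_{A[B]}(p)\xi.\tag{A.2}$$

Taking $B=B^{(N-1)}$ shows that $c^{(N)}(p)$ does not depend on $N$ once it is defined. Call it $c_\mu(p)$. Evaluation at $B^{(N)}$ also shows that no other weights can satisfy (1).

For general $B$, let $f(t)=q(tB)=\sum_mf_mt^m$ near zero. By (A.1), $q(B\otimes Z)=\sum_mf_m\otimes Z^m$ for diagonalisable $Z$ with small spectral radius. By continuity the same holds for nilpotent $Z$. Take $Z$ to be a nilpotent Jordan block of arbitrary size and compare with (A.2). This gives

$$f_m=\sum_{p\text{ with }m\text{ arcs}}c_\mu(p)\,\omega_{A[B]}(p).$$

If $\mu$ is stable, the domain of $f$ contains the closed unit disc. Then $q(B)=\sum_mf_m$, which is (1). In general the domain is the complex plane minus a finite set. It is connected, so the $f_m$ determine $f(1)$.

(iii) The economy $A[B^{(N)}]$ is reinforcing and recursive. For a route $p$, the $(p,1_o)$ entry of its total effect is one. ∎

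### A.2 Proofs of Main Results

**Proof of Theorem 1.** Lemma A.1 proves sufficiency in (i) and existence in (ii). Uniqueness in (ii) follows from Lemma A.3(ii) and continuity, because $\mathcal D_\mu$ is dense among the determinate economies. It remains to prove necessity in (i). Let $c$ have order $r$ and a continuous measure $Q$, and fix a reading $\mu$.

*Step 1: high-order loop differences vanish.* Consider formal real combinations of walks in $D_\mu$. The product $uw$ is $u$ followed by $w$, and is zero if their endpoints do not meet. Write $1_v$ for the empty walk at $v$. Extend $c_\mu$ linearly, with value zero on walks that are not routes.

Let $J$ be the two-sided ideal generated by the elements $C-1_v$, where $C$ is a simple cycle based at $v$. Then $J^{r+1}$ is spanned by the elements

$$w_0(C_1-1)w_1\cdots(C_{r+1}-1)w_{r+1},$$

where the $w_a$ are walks and each $1$ is the appropriate empty walk. For such an element running from $o$ to $j$, put

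$$\Psi(k)=c_\mu\big(w_0C_1^{k_1}w_1\cdots C_{r+1}^{k_{r+1}}w_{r+1}\big),\qquad k\ge0.$$

Varying $k_a$ alone adds turns to one visit to $C_a$. By Lemma A.2, $\Psi$ is a polynomial in each coordinate separately. Its degree in each is at most $r$, because $c$ has order $r$. By interpolation, $\Psi$ is a polynomial jointly.

Since $\Psi(k)=O((1+|k|)^r)$ on the nonnegative integer orthant, its total degree is at most $r$. Its mixed first difference in all $r+1$ coordinates therefore vanishes. Thus $c_\mu$ vanishes on $J^{r+1}$.

*Step 2: walks within a block are congruent.* Erasing simple cycles one at a time shows that every closed walk at $v$ equals $1_v$ modulo $J$. Let $w$ and $w'$ have the same endpoints in one block, and let $b$ be a walk back from their end to their start. Then $w\equiv wbw'\equiv w'$ modulo $J$.

*Step 3: representation under one reading.* Work modulo $J^{r+1}$. Choose a base variable in each block, and a walk $\sigma_v$ from the base to each variable $v$ of that block. Composing $\sigma_v$ with a return walk, in either order, gives an empty walk plus a nilpotent element. Hence there is an element $\sigma_v^{-1}$ such that $\sigma_v^{-1}\sigma_v=1_v$ and $\sigma_v\sigma_v^{-1}$ is the empty walk at the base.

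For an arc $\ell$ from $v$ to $v'$, put $T_\ell=\sigma_v\ell\sigma_{v'}^{-1}$. If $\ell$ is internal, Step 2 shows that $T_\ell$ is the empty walk at the base plus an element $Y_\ell\in J$. If $\ell$ is one-way, put $Y_\ell=T_\ell$. For a sequence $\alpha=(\ell_1,\dots,\ell_k)$ of arcs, define

$$\gamma_\alpha=c_\mu\big(\sigma_o^{-1}Y_{\ell_1}\cdots Y_{\ell_k}\sigma_j\big).$$

This is zero if $\alpha$ has more than $r$ internal arcs. It is also zero unless consecutive factors meet in the same block. Since blocks cannot be revisited, only finitely many $\gamma_\alpha$ are nonzero.

A route $p$ with arcs $\ell_1,\dots,\ell_m$ equals $\sigma_o^{-1}T_{\ell_1}\cdots T_{\ell_m}\sigma_j$. Expanding this product expresses $c_\mu(p)$ as the sum of $\gamma_\alpha$ over the subsequences of $p$ that keep every one-way arc. A subsequence that omits a one-way arc has $\gamma_\alpha=0$, because two consecutive factors then fail to meet. We may therefore sum over all subsequences, which gives $c_\mu(p)=\sum_\alpha\gamma_\alpha N_\alpha(p)$.

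*Step 4: all readings.* By Lemma A.1, the channel $\bar c=c-\sum\gamma_\alpha N_\alpha$ has order $r$ and the continuous measure $Q-\sum\gamma_\alpha F_\alpha$. It vanishes under $\mu$.

Let $\mu'$ differ from $\mu$ by one cycle. Every $\mu'$-route is $p_k$ for some $\mu$-route $p$ and some $k\le-1$. The polynomial that Lemma A.2 gives for $\bar c$ vanishes at all $k\ge0$, so it is zero. Hence $\bar c$ vanishes under $\mu'$. Any two readings are connected by such switches, which proves (2). ∎

**Proof of Corollary 1.** Let $\alpha$ be an itinerary. A route that crosses the links of $\alpha$ in order cannot cross any other one-way link, because it would have to re-enter a block. Thus $N_\alpha$ is the indicator of having itinerary $\alpha$. Conversely, every count of a sequence of one-way links depends only on the itinerary. Now apply Theorem 1 with $r=0$. ∎

**Proof of Theorem 2.** Suppose $Q$ satisfies Assumptions 1 to 3. Lemma A.3, applied to each reading, shows that $Q$ measures a channel with weights in $[0,1]$. By Theorem 1(i) with $r=0$, the weight is a function $\gamma_\alpha$ of the itinerary alone. The channel therefore equals $\sum\gamma_\alpha N_\alpha$, summed over itineraries, and Theorem 1(ii) gives $Q=\sum\gamma_\alpha F_\alpha$.

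Conversely, such a rule satisfies Assumptions 1 and 2 by Lemma A.1. In a reinforcing and recursive economy it sums nonnegative path effects with weights in $[0,1]$, so it satisfies Assumption 3. A fully simultaneous model has only the empty itinerary. ∎

**Proof of Theorem 3.** Under (ii), $P$ is a finite disjoint union of single routes and of sets with a prescribed beginning, a prescribed end and an arbitrary middle. The effect of each piece is a product of unmatched matrices, inverses of matched matrices and at most one factor $\Phi_{ve}$. Such products are continuous and invariant on $\mathcal D_\mu$, which gives (i).

Now assume (i). Write $w\sim w'$ if two walks act identically on the states of a deterministic automaton for $P$. Let $\eta$ be a nonempty closed walk at $v$ with $\eta\eta\sim\eta$, and let $h$ be any closed walk at $v$. Let $u$ run from $o$ to $v$, and $w$ from $v$ to $j$. We first show that

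$$\mathbf 1_P(u\eta h\eta w)=\mathbf 1_P(u\eta w).\tag{A.3}$$

Put $\chi=\eta h\eta$. Build a labelled graph from a path that spells $u\eta$ and ends at a hub, two loops at the hub that spell $\chi$ and $\eta$, and an exit path that spells $w$. Give the first arcs of the two loops the weights $t$ and $-t$, and give all other arcs weight one. Let $B_\ell$ be the weighted adjacency matrix of the arcs labelled $\ell$.

The only simple cycles are the two loops, and they share the hub. The determinant of $A[B]$ is therefore $\pm(1-t+t)=\pm1$. By Lemma A.3(i), the start-to-exit entry of $Q(A[B])$ is an entire function of $t$.

For $|t|<1/2$ the reading is stable. With $\mathbf 1_P$ extended linearly, the entry is then

$$\sum_mt^m\,\mathbf 1_P\big(u\eta(\chi-\eta)^mw\big).$$

Since $\eta\chi\sim\chi\sim\chi\eta$ and $\eta\eta\sim\eta$, the coefficient of $t^m$ is the $m$th difference at zero of the sequence $s_a=\mathbf 1_P(u\eta\chi^aw)$. An entire function with integer coefficients is a polynomial. These differences therefore vanish eventually, so $s_a$ is a polynomial in $a$. Being bounded, it is constant. The equality $s_1=s_0$ is (A.3).

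The remaining argument is standard in finite semigroup theory (see Pin, 1986). Let $K$ be $n$ times the number of maps from the automaton's state set to itself. A walk $u$ with $K$ arcs has two prefixes with the same endpoint and the same action. Some positive power $\eta$ of the closed walk between them satisfies $\eta\eta\sim\eta$. Hence $u\sim u_1\eta u_2$ for suitable walks $u_1,u_2$. Using suffixes, a walk $w$ with $K$ arcs likewise satisfies $w\sim w_1\eta'w_2$ with $\eta'\eta'\sim\eta'$.

Every route that begins with $u$, ends with $w$ and has at least $2K$ arcs is thus equivalent to $u_1\eta y\eta'w_2$ for some walk $y$. Take two such walks $y$ and $y'$. Full simultaneity provides a walk $b$ from their end back to their start. Consider the route

$$u_1\,\eta\,y\,\eta'\,b\,\eta\,y'\,\eta'\,w_2.$$

Applying (A.3) at $\eta'$ reduces it to $u_1\eta y\eta'w_2$ without changing membership. Applying (A.3) at $\eta$ reduces it to $u_1\eta y'\eta'w_2$. Membership therefore depends only on $u$ and $w$. ∎

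**Proof of Theorem 4.** The identities $\Phi A=I$ and $A\Phi=I$ give

$$\sum_eF_{ev}=-\mathbf 1\{v=j\}\,\Phi_{ji},\qquad\sum_vF_{ev}=-\mathbf 1\{e=i\}\,\Phi_{ji}.$$

Sum the first over $v\in U$ and subtract the sum of the second over $e\in U$. Links with both ends in $U$ cancel, which proves (i). Part (ii) follows from $d\Phi=-\Phi\,(dA)\,\Phi$. ∎

**Proof of Theorem 5.** Products of lower-triangular Toeplitz matrices correspond to products of power series. We have $\Phi_{ve}(z)=\tilde\Phi_{v\cdot}(z)q_e$ and $A_{ev}(z)=q_e'\tilde A_{\cdot v}(z)$. Substituting these into Definition 3 proves (i).

The same substitution shows that the flow at horizon $h$ is $q_e'G_hq_e$. For $e\notin\mathcal K$, the vector $q_e$ can be any unit vector in the span of $W$. The range of the quadratic form over these vectors is the stated interval, which proves (ii).

For (iii), take two SVARs with the same $\Gamma$, the same $b$ and the same row $a'$ of $A_0$ for equation $i$. In each, the other columns of $A_0^{-1}$ form a basis of $a^\perp$. Hence $\Sigma_1-bb'$ and $\Sigma_2-bb'$ are positive semidefinite with range $a^\perp$.

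By simultaneous diagonalisation, these matrices equal $UU'$ and $U\Lambda U'$, where the columns of $U$ are a basis of $a^\perp$ and $\Lambda$ is positive diagonal. The impact matrices $(b,U)$ and $(b,U\Lambda^{1/2})$ are nonsingular because $a'b=1$. They reproduce $\Sigma_1$ and $\Sigma_2$, and differ only in the variances of the other shocks. The function therefore takes the same value in the two SVARs. ∎
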